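\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\calG{\mathcal{G}}
\def\calH{\mathcal{H}}
\def\calR{\mathcal{R}}
\def\calX{\mathcal{X}}
\def\err{\mathrm{err}}
\def\KL{\mathrm{KL}}
\def\Est{\textsc{Estimate}}
\def\Probe{\textsc{Probe}}

\title{Active Learning from Weak and Strong Labelers That Are Both Noisy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cheap labeler can stand in for an expensive expert wherever the two behave alike. Zhang and Chaudhuri showed how to save expert labels when independent answers of the two labelers coincide outside a small region from a known class. If the expert is noisy, this condition can fail even for a perfect copy of the expert.

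We ask what can be saved when only the label \emph{distributions} coincide outside the region, and determine the leading term of the minimax label complexity up to logarithmic factors. Let $d$ and $d'$ be the VC dimensions of the hypotheses and of the regions, $\nu$ the error of the best hypothesis, $\alpha\le\nu$ the mass of the region, and $\beta$ the expert's Bayes error. If each example can be labeled only once, excess error $\epsilon$ costs $(d\alpha^2+\beta\min\{d\nu,\alpha\max(d,d')\})/\epsilon^2$ expert labels. If an example can be labeled repeatedly, it costs $(d\alpha^2+\alpha\beta\min(d,d'))/\epsilon^2$. Unlabeled data can substitute for repeated labeling, but the amount needed is doubly exponential in $\max(d,d')$.
\end{abstract}

\section{Introduction}

In many labeling tasks, a learner can consult either an expensive expert $O$ or a cheap weak labeler $W$, and is judged against the expert. Zhang and Chaudhuri~\cite{ZC15} gave a general method for this setting. They train a \emph{difference classifier}, a region that contains nearly all examples on which the two labelers answer differently. The expert is consulted inside the region and the weak labeler outside it. This saves labels when the region is small, and learning the region costs only a lower order term.

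In their model, the two answers are drawn independently given the example. Suppose that physicians call a certain kind of ambiguous image malignant half of the time, and that residents do the same. A resident's label is then exactly as useful as a physician's. Yet the two labels differ half of the time, so the difference classifier must send these images to the physician. A weak labeler receives no credit where the expert is noisy, although such examples can account for most of the label complexity.

This work asks what happens if the difference classifier only has to contain the examples on which the labelers have different label \emph{distributions}. The difficulty is that its mistakes can no longer be observed: one pair of answers does not distinguish bias from noise. Can labels still be saved, and is the difference classifier still cheap?

The answer depends on whether the learner may request several independent labels for the same example. In the notation of the abstract, define
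\begin{equation}\label{eqn:kappa}
\kappa_1=d\alpha^2+\beta\min\{d\nu,\ \alpha\max(d,d')\},
\qquad
\kappa_2=d\alpha^2+\alpha\beta\min(d,d').
\end{equation}
We prove upper and lower bounds showing that the leading term of the label complexity is $\kappa_1/\epsilon^2$ with one label per example, and $\kappa_2/\epsilon^2$ with repeated labels. For comparison, the optimal leading term with the expert alone is $d\nu^2/\epsilon^2$~\cite{H25}.

Thus savings survive the noise. With single labels, however, $d'$ enters the leading term, and a rich difference class can make the weak labeler worthless. Repeated labels replace the larger of the two dimensions by the smaller, which can save a further factor of $d$. A learner without repeated labels can obtain the same gain from a doubly exponential pool of unlabeled examples, and in general it needs that many. Finally, the learner must know $\alpha$ in order to decide when to stop, but it can adapt to $\alpha$ when given a fixed budget.

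\paragraph{Related Work.} The closest work is~\cite{ZC15}, whose model and cost-sensitive training step we use. Chen et al.~\cite{C22} replace the difference classifier by a doubly robust estimator, and active statistical inference~\cite{ZrC24} uses a similar correction. Their savings require the cheap label to predict the expert's \emph{realized} label, which is impossible where the expert tosses a fair coin. For a single labeler, the lower bound $d\nu^2/\epsilon^2$ is due to~\cite{K06,BDL09}, and Hanneke~\cite{H25} matched it without any factor of the disagreement coefficient.

Learning from a source with a different regression function is also studied in transfer learning~\cite{HK19,CW21}, under conditions that relate the excess risks or margins of source and target. We place no condition on $W$ inside the unknown region. Our problem is closer in spirit to estimating a linear functional of a sparse vector~\cite{CCT17}, and to adaptive sensing of sparse signals~\cite{HCN11}. Diakonikolas, Kane and Ma~\cite{DKM24} show that an exponentially large pool is needed for active learning of general halfspaces to match membership queries.

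Several of our tools have earlier origins. Choosing query probabilities to satisfy one variance constraint per hypothesis is the idea of Active Cover~\cite{HAHLS15}; we enforce such constraints with a multiplicative update of the kind used for portfolio selection~\cite{HSSW98}. Removing noise by repeated queries goes back to~\cite{K06}, and imitating them within the cells of a finite cover to~\cite{HY15}. We also use multilevel Monte Carlo~\cite{G08}, Lepski's method~\cite{L90}, and a one-sided form of the soft covering lemma~\cite{Cuff16}.

\section{Preliminaries}

\paragraph{The Model.} Examples are drawn from a distribution $U$ on $\calX$. On an example $x$, the labelers return $y_O,y_W\in\{-1,1\}$. These are independent given $x$, and equal $1$ with probabilities $p_O(x)$ and $p_W(x)$. We write $\err(h)=\P(h(x)\ne y_O)$ and $\err_W(h)=\P(h(x)\ne y_W)$.

The learner has a hypothesis class $\calH$ of VC dimension at most $d$ and a difference class $\calH^{df}$ of VC dimension at most $d'$, where $d,d'\ge1$. We identify a difference classifier with the region on which it predicts a difference. Let $h^*$ minimize $\err$ over $\calH$. With probability $1-\delta$, the learner must output $\hat h\in\calH$ with $\err(\hat h)\le\err(h^*)+\epsilon$. Only queries to $O$ are charged.

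\paragraph{Two Kinds of Access.} Under \emph{single access}, each labeler can be queried at most once on each drawn example. The algorithm of~\cite{ZC15} is of this kind. Under \emph{repeated access}, an example can be queried any number of times, with independent answers. This is appropriate when $O$ is a large panel of experts or a repeatable measurement.

\paragraph{More Definitions and Notation.} Let $z=(y_O-y_W)/2\in\{-1,0,1\}$. The \emph{bias} of the weak labeler is $b(x)=\E[z\mid x]=p_O(x)-p_W(x)$. For every $h$,
\begin{equation}\label{eqn:identity}
\err(h)=\err_W(h)-\E[hz].
\end{equation}
The expert's \emph{noise} at $x$ is $\lambda(x)=\min(p_O(x),1-p_O(x))$, and its Bayes error is $\E\lambda$. Since $\P(z\ne0\mid x)=p_O(1-p_W)+(1-p_O)p_W$, we have
\begin{equation}\label{eqn:noise}
\max(\lambda(x),|b(x)|)\le\P(z\ne0\mid x)\le2\lambda(x)+|b(x)|.
\end{equation}
Throughout, $\beta$ and $\nu$ are upper bounds on $\E\lambda$ and $\err(h^*)$, and $\alpha$ bounds the mass of a region that contains nearly all the bias. We write $\E[Y;A]$ for $\E[Y\one_A]$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $\tilde O$ hides factors polylogarithmic in $1/\epsilon$ and $1/\delta$.

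\section{Algorithm}

Weak labels are free, so by~\eqref{eqn:identity} it suffices to estimate the corrections $\E[hz]$. We first train a cost-sensitive difference classifier $\hat R$ of mass at most $\alpha$, in the manner of~\cite{ZC15}. The corrections inside $\hat R$ cost about $d\alpha^2/\epsilon^2$ labels. Because of the noise, disagreements of total mass $O(\beta)$ remain outside $\hat R$, and this may be far more than $\epsilon$. Three ideas deal with them.

\paragraph{Key Idea 1: Signed False Negatives.} Disagreements caused by noise cancel when they are added with their signs. We therefore look for a second region $\tilde R$ such that no hypothesis is correlated with the remaining disagreements on $R\setminus\tilde R$, for any candidate region $R$. The true region passes this test. Any region that passes it captures nearly all of each correction.

\paragraph{Key Idea 2: A Soft Difference Classifier.} This test involves many sums. Each runs over a known set of mass at most $\alpha$, and all their nonzero terms come from one unknown event of probability $O(\beta)$. We learn a mixture $\bar\pi$ of the indicators of these sets, and query $O$ with probability proportional to $\bar\pi(x)+\alpha$. This queries an $O(\alpha)$ fraction of the examples while giving \emph{every} sum an importance-weighted estimator of variance $O(\beta)$. It is the source of the product $\alpha\beta$.

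\paragraph{Key Idea 3: Measuring Bias Scale by Scale.} Under repeated access, we can measure the bias of an individual example. Large biases are cheap to measure, and only a few examples need a precise measurement. These measurements can be used to learn a region containing the bias, at a cost that does not involve $d$. Alternatively, we can learn a region for the large biases only, and average the small ones, at a leading cost that does not involve $d'$.

\paragraph{Main Algorithm.} Algorithm~\ref{alg:main} is stated for a finite class $\calH$ and a finite family $\calR$ of regions of mass at most $\alpha$, with $\emptyset\in\calR$. Appendix~\ref{sec:finite} obtains these from unlabeled data, changing the parameters by constant factors. Every step uses fresh examples, and any bound on a probability that exceeds $1$ is replaced by $1$.

\begin{algorithm}[H]
\caption{Active Learning from Two Noisy Labelers}\label{alg:main}
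\begin{algorithmic}[1]
\State Query both labelers on $\lceil\epsilon^{-1}\ln(2|\calH||\calR|/\delta)\rceil$ examples. Let $\hat R\in\calR$ leave out the fewest examples with $z\ne0$, and let $f\in\calH$ disagree with $O$ on the fewest. Define $\zeta=z\one\{x\notin\hat R\}$.
\State Estimate every $\err_W(h)$ to within $\epsilon$, using $W$ only.
\State Estimate every $\E[hz;\hat R]$ by $\Est(\{h\one_{\hat R}\}_{h},\,z\one_{\hat R},\,\alpha,\,\alpha)$.
\If{access is single and $d\nu\le\alpha\max(d,d')$} \Comment{branch (a)}
\State Estimate every $U(h\ne f)$ to within $\epsilon$, and discard $h$ if the estimate exceeds $10\nu$.
\State Run $\Est(\{(h-f)/2\}_h,\,\zeta,\,11\nu,\,8\beta)$. Let $A(h)$ be twice the result for $h$.
\ElsIf{access is single} \Comment{branch (b)}
\State $\hat G\gets\Est(\{h\one_{R\setminus R'}:h\in\calH,\ R,R'\in\calR\},\,\zeta,\,\alpha,\,8\beta)$.
\State Let $\tilde R\in\calR$ minimize $\max_{h,R}|\hat G(h\one_{R\setminus\tilde R})|$, and let $A(h)=\hat G(h\one_{\tilde R})$.
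\Else \Comment{branch (c)}
\State Obtain $A(h)$ from Algorithm~\ref{alg:repeat}.
\EndIf
\State \Return the remaining $h$ that minimizes (estimate in line 2) $-$ (estimate in line 3) $-\,A(h)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Training the Soft Difference Classifier.} In Algorithm~\ref{alg:est}, $\xi\in\{-1,0,1\}$ is a variable that is observed by querying both labelers on $x$, and $\calG$ is a finite set of functions from $\calX$ to $[-1,1]$. The parameters $u$ and $v$ bound $\max_gU(g\ne0)$ and $\P(\xi\ne0)$. A function gains weight when its support contains a disagreement, and gains more if the current mixture covers that disagreement poorly.

\begin{algorithm}[H]
\caption{$\Est(\calG,\xi,u,v)$}\label{alg:est}
\begin{algorithmic}[1]
\State Set $v\gets\max(v,\epsilon/u)$, $\ell=\ln(2|\calG|/\delta)$, $m=\lceil\ell/(uv)\rceil$, and $w_1(g)=1$ for all $g\in\calG$.
\For{$t=1,\dots,m$}
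\State Let $\pi_t(x)=\sum_gw_t(g)\one\{g(x)\ne0\}\big/\sum_gw_t(g)$. Draw $x_t$ and observe $\xi_t$.
\State Let $s_t(g)=u\one\{g(x_t)\xi_t\ne0\}/(\pi_t(x_t)+u)$ and $w_{t+1}(g)=w_t(g)(1+s_t(g))$.
\EndFor
\State Let $\bar\pi=\frac1m\sum_t\pi_t$ and $q=(\bar\pi+u)/2$.
\State Draw $n=\lceil Cv\ell/\epsilon^2\rceil$ examples, and observe $\xi$ on each independently with probability $q(x)$.
\State \Return $\hat G(g)=\frac1n\sum_{\text{observed}}g(x)\xi/q(x)$ for every $g\in\calG$.
\end{algorithmic}
\end{algorithm}

\paragraph{Using Repeated Labels.} Algorithm~\ref{alg:probe} measures the mean of $\zeta$ at one example to accuracy $a$, and rounds small values to zero. Algorithm~\ref{alg:repeat} covers the biases above a threshold $\tau$ by a region, and averages the rest by a telescoping sum over accuracies. There, $[y]$ denotes $y$ clipped to the interval $[-\tau,\tau]$.

\begin{algorithm}[H]
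\caption{$\Probe(x,a)$}\label{alg:probe}
\begin{algorithmic}[1]
\State Let $L=2\ln(1/\epsilon)+2$. Draw $\zeta$ at $x$ a total of $\lceil L/a\rceil$ times. Let $\hat v$ be the fraction of nonzero values.
\State Draw $\zeta$ at $x$ another $\lceil CL(\hat v+a)/a^2\rceil$ times. Let $\hat\mu$ be the average of these values.
\State \Return $Y_a=\hat\mu\,\one\{|\hat\mu|\ge3a/4\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Estimating the Corrections with Repeated Labels}\label{alg:repeat}
\begin{algorithmic}[1]
\State Let $J=\lceil\log_2(4/\epsilon)\rceil$, $\ell=\ln(2J|\calH|/\delta)$ and $\ell'=\ln(2|\calR|/\delta)$. Let $a_0$ be $\epsilon/\alpha$ rounded down to a power of two.
\State If $d'\le d$ or $\alpha\beta\le\epsilon$, let $\tau=a_0$. Otherwise let $\tau$ be $\beta$ rounded down to a power of two.
\State For $a=1,\frac12,\dots,\tau$, draw $m_a=\lceil a\ell'/\epsilon\rceil$ examples and flag those with $\Probe(x,a)\ne0$.
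\State Let $\tilde R\in\calR$ minimize $\Phi(R)=\sum_a\frac a{m_a}\cdot\#\{\text{examples outside $R$ flagged at level $a$}\}$.
\State Initialize $A(h)$ by $\Est(\{h\one_{\tilde R}\}_h,\,\zeta\one_{\tilde R},\,\alpha,\,\alpha)$. If $\tau=a_0$, \Return $A$.
\For{$a=\tau,\tau/2,\dots,a_0$}
\State Draw $n_a=\lceil CJ^2\ell\alpha a^2/\epsilon^2\rceil$ examples. On each, obtain $Y_a$ and $Y_{2a}$ from $\Probe$, taking $Y_{2\tau}=0$.
\State Let $\Delta_a=[Y_a]-[Y_{2a}]$, but reset $\Delta_a$ to $0$ if $x\in\tilde R$ or $|\Delta_a|>3a$.
\State Add to $A(h)$ the average of $h(x)\Delta_a$ over these examples.
\EndFor
\State \Return $A$.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}

\paragraph{Assumption.} We require a small region of the difference class to contain nearly all of the bias.

\begin{assumption}\label{ass:bias}
There is a region $R^*\in\calH^{df}$ with $U(R^*)\le\alpha$ and $\E[\,|b(x)|;\,x\notin R^*]\le\eta$.
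\end{assumption}

The false negative condition of~\cite{ZC15} has $\P(z\ne0\mid x)$ in place of $|b(x)|$, and by~\eqref{eqn:noise} it is stronger. (Their condition is imposed only on a disagreement region; Section~\ref{sec:disc} localizes ours.) If $\lambda\ge\lambda_0>0$ everywhere, their difference classifier can leave out mass at most $\eta/\lambda_0$, whatever $W$ is. Since they take $\eta=O(\epsilon)$, their savings then vanish as $\epsilon\to0$.

\paragraph{Consistency and Label Complexity.} Recall $\kappa_1$ and $\kappa_2$ from~\eqref{eqn:kappa}. In the next two theorems, $c_0>0$ is an absolute constant, and Algorithm~\ref{alg:main} is run after the preprocessing of Appendix~\ref{sec:finite}.

\begin{theorem}[Single Access]\label{thm:single}
Suppose Assumption~\ref{ass:bias} holds with $\eta\le c_0\epsilon$. Under single access, with probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs $\hat h\in\calH$ with $\err(\hat h)\le\err(h^*)+\epsilon$. It draws $\tilde O((d+d')/\epsilon^2)$ examples, and the number of queries to $O$ is
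\[\tilde O\Big(\frac{\kappa_1}{\epsilon^2}+\frac{d+d'}\epsilon\Big).\]
\end{theorem}

\begin{theorem}[Repeated Access]\label{thm:repeat}
Under repeated access, Theorem~\ref{thm:single} holds with $\kappa_2$ in place of $\kappa_1$. The same error and number of queries can be achieved under single access using $\exp(\exp(\tilde O(d+d')))$ unlabeled examples.
\end{theorem}

\paragraph{Lower Bounds.} Both leading terms are optimal. Given the two classes and $\alpha,\beta,\nu,\epsilon$, call a learner \emph{correct} if it succeeds with probability at least $4/5$ whenever $\E\lambda\le\beta$, $\err(h^*)\le\nu$, and Assumption~\ref{ass:bias} holds with $\eta=0$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $0<\alpha,\beta\le\nu\le1/2$, $\epsilon\le c\alpha\beta$ and $D=\max(d,d')$. Each of the following holds for some classes $\calH$ and $\calH^{df}$ of VC dimensions at most $d$ and $d'$, even if the learner is told $U$ and $p_W$.
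\begin{enumerate}
\item Every correct learner needs $\Omega(\kappa_2/\epsilon^2)$ queries to $O$ in the worst case, even with repeated access and unlimited unlabeled data.
\item If $D\ge C\ln(1/\epsilon)$, every correct learner with single access and at most $\exp(2^{D/4})$ examples needs $\Omega(\kappa_1/\epsilon^2)$ queries to $O$ in the worst case.
\item If in addition $d\ge d'$ and $\beta\ge\alpha$, the bound in item 2 holds for the expected number of queries on an instance with $p_W=p_O$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}\label{sec:disc}

In both rates, $d\alpha^2/\epsilon^2$ is the cost of learning inside the region, and would be paid even if the region were known. The term containing $\beta$ is the cost of not knowing it. This term vanishes for a deterministic expert, in agreement with the finding of~\cite{ZC15} that the difference classifier is a lower order expense.

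Suppose instead that $\beta$ is comparable to $\nu$. Under single access, the weak labeler multiplies the expert-only cost $d\nu^2/\epsilon^2$ by about $\alpha/\nu$ if $d'\le d$. The advantage shrinks as $d'$ grows, and disappears at $d'=d\nu/\alpha$. Under repeated access, the factor is $O(\alpha/\nu)$ for every $d'$, and it falls to $(\alpha/\nu)^2$ when $d'\le d\alpha/\nu$.

For example, take $d'=1$, $\alpha=1/d$, $\beta=\nu=1/2$ and $\epsilon=d^{-3}$, with $d$ large. This includes a weak labeler that is biased on one of $d$ known subpopulations of equal size. Up to logarithms, the minimax cost is $d/\epsilon^2$ with the expert alone, $1/\epsilon^2$ under single access, and $1/(d\epsilon^2)$ under repeated access. The gap between the two kinds of access is created by the weak labeler, since without it the leading term is $d\nu^2/\epsilon^2$ for both.

The upper bounds can be localized. Suppose we know a subclass containing $h^*$ whose members agree outside a set of mass $\phi$, as disagreement-based learning provides. Conditioning on that set divides $\alpha,\beta,\nu$ and $\epsilon$ by $\phi$. The leading terms are unchanged, the lower order term becomes $(d+d')\phi/\epsilon$, and Assumption~\ref{ass:bias} is needed only inside the set.

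\paragraph{Case Study: Linear Classification.} In the example of~\cite{ZC15}, $\calH$ consists of homogeneous halfspaces, $\calH^{df}$ of their pairwise symmetric differences, and $U$ is uniform on the unit ball. For a deterministic expert and a difference region of mass $g\le\nu$, their leading term is $d\nu^2/\epsilon^2$. Since $d'=O(d)$, Theorem~\ref{thm:single} gives the following bound. Its leading term is at most $2dg\nu/\epsilon^2$, and the expert may be noisy.

\begin{corollary}
In this example, if $p_W=p_O$ outside a member of $\calH^{df}$ of mass at most $g$, then $\tilde O(dg(g+\beta)/\epsilon^2+d/\epsilon)$ queries to $O$ suffice under single access.
\end{corollary}

\paragraph{Learning without Knowing $\alpha$.} The algorithm of~\cite{ZC15} does not take $\alpha$ as an input. Item 3 of Theorem~\ref{thm:lower} explains why ours does: a learner pays for the largest $\alpha$ against which it is protected, even when the weak labeler is perfect. Taking $\alpha=\beta=\nu$, a learner protected against every weak labeler saves nothing on that instance. This obstacle concerns only the decision to stop.

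\begin{corollary}\label{cor:adapt}
Suppose Assumption~\ref{ass:bias} holds with $\eta=0$ and an unknown $\alpha$. Given $\beta$ and a budget of $n$ queries to $O$, a learner can achieve, with probability $1-\delta$, excess error at most
\[\mathrm{polylog}(n/\delta)\cdot\Big(\sqrt{\frac{d\alpha^2+\bar d\alpha\beta}n}+\frac{d+d'}n\Big),\]
where $\bar d=\max(d,d')$ under single access and $\bar d=\min(d,d')$ under repeated access.
\end{corollary}

\paragraph{Conclusion.} A weak labeler can save labels without predicting the expert's individual answers; it is enough that it matches their distribution outside a small region. The size of the savings depends on whether examples can be labeled repeatedly. Our bounds are worst-case over classes of given VC dimensions, and we do not claim that the logarithmic factors or the term $(d+d')/\epsilon$ are optimal. Our algorithms also enumerate finite covers. Sharp rates and efficient algorithms for particular classes, such as halfspaces, remain open.

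\appendix

\section{Notation and Standard Tools}

\subsection{Concentration Inequalities}

We use the Chernoff and Bernstein inequalities in the following forms.

\begin{fact}\label{fact:chernoff}
Let $S$ be a sum of independent variables with values in $[0,B]$. Each of the inequalities $S\le2\E S+B\ell$ and $\E S\le2S+2B\ell$ fails with probability at most $e^{-\ell}$. Hence, given $K$ such sums $S_i$, with probability at least $1-2Ke^{-\ell}$ the one with the smallest value has mean at most $4\min_i\E S_i+4B\ell$.
\end{fact}

\begin{fact}\label{fact:bernstein}
Consider i.i.d.\ variables with second moment at most $V$ and absolute value at most $B$. The average of at least $C(V/t^2+B/t)\ell$ of them is within $t$ of their mean, except with probability $2e^{-\ell}$.
\end{fact}

\subsection{Reduction to Finite Classes}\label{sec:finite}

Let $\epsilon'=c_0\epsilon$, and replace each of $\alpha,\beta,\nu$ by its maximum with $\epsilon'$. This adds $O((d+d')/\epsilon)$ to $\kappa_1/\epsilon^2$ and $\kappa_2/\epsilon^2$.

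Draw $\tilde O(d/\epsilon)$ unlabeled examples, and keep one member of $\calH$ for each way of labeling them. By the $\epsilon$-net theorem for symmetric differences and Sauer's lemma~\cite{BEHW89}, with probability $1-\delta$ every hypothesis agrees with a kept one outside mass $\epsilon'$, and the number kept is $\exp(\tilde O(d))$. Do the same for $\calH^{df}$. Estimate the masses of the kept regions to within $\epsilon'$, and let $\calR$ consist of $\emptyset$ and the regions whose estimates are at most $\alpha+2\epsilon'$.

All members of $\calR$ have mass at most $4\alpha$, and the representative of $R^*$ belongs to $\calR$. Outside this representative, the integral of $|b|$ is at most $2\epsilon'$. By~\eqref{eqn:noise}, the disagreements outside it have mass at most $2\beta+2\epsilon'\le4\beta$. The best kept hypothesis has error at most $\err(h^*)+\epsilon'\le2\nu$.

Rename $(4\alpha,4\beta,2\nu,2\epsilon')$, capped at $1$, as $(\alpha,\beta,\nu,\epsilon)$. Use $\calH$, $h^*$ and $R^*$ for the finite class, its best member and the representative region. We then have $\ln|\calH|=\tilde O(d)$, $\ln|\calR|=\tilde O(d')$, $\epsilon\le\min(\alpha,\beta,\nu)$, and
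\begin{equation}\label{eqn:standing}
\max_{R\in\calR}U(R)\le\alpha,\quad
\E[|b|;x\notin R^*]\le\epsilon,\quad
\P(z\ne0,\,x\notin R^*)\le\beta,\quad
\err(h^*)\le\nu.
\end{equation}
It suffices to obtain excess error $O(\epsilon)$ with probability $1-O(\delta)$ under these conditions, for $\delta\le1/2$. The theorems follow by choosing $c_0$ small and rescaling $\delta$.

\section{Proof Outline and Main Lemmas}

By Fact~\ref{fact:chernoff} and~\eqref{eqn:standing}, with probability $1-O(\delta)$, line 1 of Algorithm~\ref{alg:main} gives
\begin{equation}\label{eqn:pilot}
\P(\zeta\ne0)\le4\beta+4\epsilon\le8\beta,\qquad\err(f)\le4\nu+4\epsilon\le8\nu.
\end{equation}
We condition on such $\hat R$ and $f$. By~\eqref{eqn:identity},
\begin{equation}\label{eqn:decomp}
\err(h)=\err_W(h)-\E[hz;\hat R]-\E[h\zeta].
\end{equation}
We first analyze $\Est$. We then show that each branch estimates the last term to within $O(\epsilon)$, up to a shift that does not depend on $h$.

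\subsection{Training the Soft Difference Classifier}

\begin{lemma}\label{lem:est}
Let $u,v\in[\epsilon,1]$. Suppose that $U(g\ne0)\le u$ for all $g\in\calG$ and $\P(\xi\ne0)\le v$, and let $\ell=\ln(2|\calG|/\delta)$. With probability $1-O(\delta)$, Algorithm~\ref{alg:est} satisfies $|\hat G(g)-\E[g\xi]|\le\epsilon$ for all $g$. It draws $O(\ell/\epsilon^2)$ examples and makes $O((uv/\epsilon^2+1/\epsilon)\ell)$ queries, all on different examples.
\end{lemma}

\begin{proof}
After line 1 we have $uv\ge\epsilon$, and it suffices to prove the bounds for this value of $v$. In round $t$, the total weight is multiplied by
\[1+\frac{u|\xi_t|\,\pi_t(x_t)}{\pi_t(x_t)+u}\le e^{u|\xi_t|}.\]
By Fact~\ref{fact:chernoff}, $\sum_t|\xi_t|\le2vm+\ell$ except with probability $\delta$. No weight exceeds the total weight, so for every $g$,
\[\sum_t\ln(1+s_t(g))\le\ln|\calG|+u\sum_t|\xi_t|\le2uvm+2\ell.\]

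Let $\bar s_t(g)$ be the expectation of $s_t(g)$ given the earlier rounds. For $s\in[0,1]$ we have $1/(1+s)\le1-s/2$. The running product of $e^{\bar s_t(g)/2}/(1+s_t(g))$ is therefore a supermartingale. By Markov's inequality and a union bound, except with probability $\delta$, every $g$ satisfies
\[\sum_t\bar s_t(g)\le2\sum_t\ln(1+s_t(g))+2\ell\le4uvm+6\ell\le10uvm.\]
Dividing by $um$ and using the convexity of $y\mapsto1/(y+u)$ gives
\[\E\Big[\frac{\one\{g(x)\xi\ne0\}}{\bar\pi(x)+u}\Big]\le10v\qquad\text{for all }g\in\calG.\]

Now condition on $\bar\pi$, and note that $u/2\le q\le1$. Each of the $n$ new examples contributes to $n\hat G(g)$ a term with mean $\E[g\xi]$, second moment at most $20v$, and absolute value at most $2/u$. Since $1/(u\epsilon)\le v/\epsilon^2$, Fact~\ref{fact:bernstein} gives the claimed accuracy.

Each $\pi_t$ is a mixture of indicators of sets of mass at most $u$, so $\E q\le u$. By Fact~\ref{fact:chernoff}, the number of queries is at most $m+2un+\ell$, where $m\le\lceil\ell/\epsilon\rceil$.
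\end{proof}

\subsection{Corrections under Single Access}

\begin{lemma}\label{lem:single}
Each of the following holds with probability $1-O(\delta)$.
\begin{enumerate}
\item Branch (a) keeps $h^*$, and $|A(h)-\E[h\zeta]+\E[f\zeta]|\le2\epsilon$ for every kept $h$. It makes $\tilde O(d\nu\beta/\epsilon^2+d/\epsilon)$ queries.
\item Branch (b) satisfies $|A(h)-\E[h\zeta]|\le5\epsilon$ for every $h$. It makes $\tilde O((d+d')(\alpha\beta/\epsilon^2+1/\epsilon))$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By~\eqref{eqn:pilot}, $U(h^*\ne f)\le9\nu$, so $h^*$ is kept. Every kept $h$ has $U(h\ne f)\le11\nu$. Apply Lemma~\ref{lem:est}.

(2) The family has at most $|\calH||\calR|^2$ members, each supported on mass at most $\alpha$. It includes every $h\one_R$, since $\emptyset\in\calR$. Lemma~\ref{lem:est} gives the query bound and makes every estimate accurate to $\epsilon$.

For any set $S$ disjoint from $R^*$, we have $|\E[h\zeta;S]|\le\E[|b|;S]\le\epsilon$. Thus $R^*$ has objective value at most $2\epsilon$, and so does the minimizer $\tilde R$. In particular, $|\E[h\zeta;R^*\setminus\tilde R]|\le3\epsilon$. Write
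\[\E[h\zeta]=\E[h\zeta;\tilde R]+\E[h\zeta;R^*\setminus\tilde R]+\E[h\zeta;\,x\notin R^*\cup\tilde R].\]
The first term is within $\epsilon$ of $A(h)$. The other two are at most $3\epsilon$ and $\epsilon$ in absolute value.
\end{proof}

\subsection{Corrections under Repeated Access}

We treat both statements of Theorem~\ref{thm:repeat} together. Under repeated access, let $\mu(x)=\E[\zeta\mid x]$ and $v(x)=\P(\zeta\ne0\mid x)$.

For the second statement, partition $\calX$ into at most $2^{|\calH|+|\calR|}$ \emph{cells} on which all hypotheses and all regions are constant. We run branch (c), and implement each draw of $\zeta$ at $x$ by waiting for a new example in the cell of $x$ and labeling it once. In this case, define $\mu$ and $v$ by conditioning on the cell of $x$.

In both cases, $\E[h\zeta;x\notin R]=\E[h\mu;x\notin R]$ for all $h\in\calH$ and $R\in\calR$. By Jensen's inequality, \eqref{eqn:standing} and~\eqref{eqn:pilot},
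\begin{equation}\label{eqn:mu}
\E v\le8\beta,\qquad\E[|\mu|;x\notin R^*]\le\epsilon,\qquad\E\min(a_0,|\mu|)\le a_0\alpha+\epsilon\le2\epsilon.
\end{equation}
Every level $a$ in Algorithm~\ref{alg:repeat} satisfies $a\ge a_0>\epsilon/(2\alpha)$, and there are at most $J$ levels.

\begin{lemma}\label{lem:probe}
$\Probe(x,a)$ makes $O(L(v(x)+a)/a^2)$ queries in expectation, and $O(L/a^2)$ queries always. Except with probability $\epsilon^2/2$, its output satisfies all of the following: $Y_a\ne0$ if $|\mu(x)|\ge a$; $Y_a=0$ if $|\mu(x)|<a/2$; and $|Y_a-\mu(x)|\le\min(a,|\mu(x)|)$.
\end{lemma}

\begin{proof}
The query bounds follow from $\E\hat v=v(x)$ and $\hat v\le1$. By Fact~\ref{fact:chernoff}, $v(x)\le2\hat v+2a$ except with probability $e^{-L}$. Given this, Fact~\ref{fact:bernstein} yields $|\hat\mu-\mu(x)|\le a/4$ except with probability $2e^{-L}$. Since $3e^{-L}\le\epsilon^2/2$, the first two claims follow. If $Y_a=0$, the error is $|\mu(x)|<a$. Otherwise the error is at most $a/4$, and $|\mu(x)|\ge a/2$.
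\end{proof}

\begin{lemma}[Large Biases]\label{lem:large}
With probability $1-\delta$, the region $\tilde R$ in Algorithm~\ref{alg:repeat} satisfies
\[\E[\,|\mu|;\ |\mu|\ge\tau,\ x\notin\tilde R\,]\le96\epsilon.\]
Finding it takes $\tilde O(d'\beta/(\tau\epsilon)+d'/\epsilon)$ queries in expectation.
\end{lemma}

\begin{proof}
Let $\psi(x)=\sum_{a\ge\tau}a\,\P(Y_a\ne0\mid x)$, so that $\E\Phi(R)=\E[\psi;x\notin R]$ for each fixed $R$. By Lemma~\ref{lem:probe},
\[\psi(x)\le\sum_{a\le2|\mu(x)|}a+\epsilon^2\le4|\mu(x)|+\epsilon.\]
Hence $\E\Phi(R^*)\le5\epsilon$. Each $\Phi(R)$ is a sum of independent terms in $[0,\epsilon/\ell']$, so Fact~\ref{fact:chernoff} gives $\E[\psi;x\notin\tilde R]\le24\epsilon$.

If $|\mu(x)|\ge\tau$, some level $a\ge\tau$ lies in $(|\mu(x)|/2,|\mu(x)|]$. At that level, $x$ is flagged with probability at least $1/2$. Thus $\psi(x)\ge|\mu(x)|/4$, which proves the inequality.

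Finally, $m_a\le3a\ell'/\epsilon$. By Lemma~\ref{lem:probe} and~\eqref{eqn:mu}, level $a$ costs $O(\ell'L(\beta/a+1)/\epsilon)$ queries in expectation. Summing over $a\ge\tau$ gives the query bound.
\end{proof}

\begin{lemma}\label{lem:repeat}
With probability $1-O(\delta)$, Algorithm~\ref{alg:repeat} satisfies $|A(h)-\E[h\zeta]|=O(\epsilon)$ for every $h$, and makes $\tilde O(\kappa_2/\epsilon^2+(d+d')/\epsilon)$ queries.
\end{lemma}

\begin{proof}
Condition on a region $\tilde R$ as in Lemma~\ref{lem:large}. By Lemma~\ref{lem:est}, line 5 estimates $\E[h\zeta;\tilde R]$ to within $\epsilon$, using $\tilde O(d\alpha^2/\epsilon^2+d/\epsilon)$ queries. It remains to account for $\E[h\mu;x\notin\tilde R]$. If $\tau=a_0$, its absolute value is at most $98\epsilon$ by Lemma~\ref{lem:large} and~\eqref{eqn:mu}. Suppose then that $\tau>a_0$, which implies $\tau\le\beta$.

\emph{Expectation.} If both probes at level $a$ succeed, then $|[Y_a]-[\mu]|\le a$ and $|[Y_{2a}]-[\mu]|\le2a$; the latter also holds for $Y_{2\tau}=0$. So $\Delta_a$ is reset for being too large with probability at most $\epsilon^2$. Apart from these events, the expectations telescope:
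\[\Big|\sum_a\E[h\Delta_a]-\E\big[h\cdot[Y_{a_0}];x\notin\tilde R\big]\Big|\le2J\epsilon^2=O(\epsilon).\]
By Lemma~\ref{lem:probe} and~\eqref{eqn:mu}, $\E|[Y_{a_0}]-[\mu]|\le3\epsilon$. By Lemma~\ref{lem:large}, $\E[|\mu-[\mu]|;x\notin\tilde R]\le96\epsilon$. Hence $\sum_a\E[h\Delta_a]$ is within $O(\epsilon)$ of $\E[h\mu;x\notin\tilde R]$.

\emph{Deviation.} If $\Delta_a\ne0$, then either a probe failed or $|\mu(x)|\ge a/2$. By Markov's inequality outside $R^*$,
\[\P(\Delta_a\ne0)\le\epsilon^2+\alpha+2\epsilon/a\le6\alpha.\]
Since $|\Delta_a|\le3a$, we get $\E\Delta_a^2\le54\alpha a^2$. Also $a/\epsilon\le2\alpha a^2/\epsilon^2$. By Fact~\ref{fact:bernstein}, with probability $1-\delta$, the averages for all $h$ and all $a$ are within $\epsilon/J$ of their means. This proves the accuracy claim.

\emph{Queries.} In the loop, $a\le\beta$, so level $a$ costs $O(n_aL\beta/a^2)=\tilde O(d\alpha\beta/\epsilon^2)$ queries in expectation. The loop is run only if $d<d'$. The cost in Lemma~\ref{lem:large} is $\tilde O(d'\alpha\beta/\epsilon^2+d'/\epsilon)$ if $d'\le d$. If $d'>d$, it is $\tilde O(d'/\epsilon)$, because then $\tau\ge\beta/2$ in both cases of line 2.

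The expected cost of all probes is therefore $\tilde O(\min(d,d')\alpha\beta/\epsilon^2+d'/\epsilon)$. The costs for different examples are independent, and each is $O(L\alpha^2/\epsilon^2)$. Fact~\ref{fact:chernoff} gives the high probability bound.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorems~\ref{thm:single} and~\ref{thm:repeat}]
Line 1 of Algorithm~\ref{alg:main} costs $\tilde O((d+d')/\epsilon)$ queries to $O$, and line 2 costs none. By Lemma~\ref{lem:est}, line 3 is accurate to $\epsilon$ and costs $\tilde O(d\alpha^2/\epsilon^2+d/\epsilon)$ queries.

By~\eqref{eqn:decomp} and Lemmas~\ref{lem:single} and~\ref{lem:repeat}, the quantity minimized in the last line is within $O(\epsilon)$ of $\err(h)$, up to a common shift in branch (a). As $h^*$ is not discarded, the output has excess error $O(\epsilon)$. The same lemmas give the query bounds. Each step draws $\tilde O((d+d')/\epsilon^2)$ examples.

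It remains to count the examples needed when cells replace repeated access. The waiting time for an example in the cell of $x$ has mean $1/U(\text{cell of }x)$. Averaged over $x\sim U$, this is at most the number of cells, which is $\exp(\exp(\tilde O(d+d')))$. There are $\tilde O((d+d')/\epsilon^2)$ probes, each making $\tilde O(1/\epsilon^2)$ draws. Markov's inequality completes the proof.
\end{proof}

\section{Lower Bounds}

In each construction, $U$ and $p_W$ are fixed and $p_O$ is random, so queries to $W$ carry no information. Any mass not mentioned lies on one extra point. This point belongs to no region, and both labelers and all hypotheses label it $+1$. We set $\gamma=5\epsilon/\alpha$, which is at most $\beta/8$ because $\epsilon\le c\alpha\beta$. We use the bound $\KL(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

\subsection{Independent Blocks}

The following is a version of Assouad's argument for adaptive queries.

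\begin{lemma}\label{lem:blocks}
Let $\calH$ consist of all ways of giving a constant label to each of $k$ disjoint blocks. Independently for each block $i$, draw a uniform sign $\sigma_i$ together with the restriction of $p_O$ to the block. Suppose each block has a reference oracle with the following property. For every strategy making at most $t$ queries in the block, the transcript distribution $Q_0$ under the reference oracle and the transcript distributions $Q_\pm$ given $\sigma_i=\pm1$ satisfy $\KL(Q_0\|Q_\pm)\le1/50$.

Then a learner making at most $kt/20$ queries disagrees with $\sigma$ on more than $k/8$ blocks with probability greater than $1/4$.
\end{lemma}

\begin{proof}
By Pinsker's inequality, $Q_+$ and $Q_-$ are within total variation $1/5$. So a strategy with at most $t$ queries guesses $\sigma_i$ wrongly with probability at least $2/5$. One such strategy runs the learner, simulates the other blocks, and aborts if the number $n_i$ of queries in block $i$ would exceed $t$. Hence the learner is wrong on block $i$ with probability at least $2/5-\P(n_i>t)$.

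As $\sum_i\P(n_i>t)\le k/20$, the expected number of wrong blocks is at least $7k/20$. If the conclusion failed, this expectation would be at most $k/4+(3/4)(k/8)<7k/20$.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem~\ref{thm:lower}]
It suffices to prove a lower bound for each term of $\kappa_2$, and use the classes that give the larger one.

\emph{The term $d\alpha^2$.} We use the construction of~\cite{K06,BDL09}, with the noise frozen so that $O$ is deterministic. Take $d$ blocks of mass $\alpha/d$, each uniform on many points. The difference class contains only their union, and $W$ always answers $+1$. Each point of block $i$ independently receives a permanent expert label, equal to $+1$ with probability $1/2+\sigma_i\gamma$. Every resulting instance has Bayes error $0$ and $\err(h^*)\le\alpha/2\le\nu$.

The reference oracle uses fair permanent labels. Since $t$ queries reveal at most $t$ labels, the divergence is at most $6t\gamma^2$, and Lemma~\ref{lem:blocks} applies with $t=c/\gamma^2$. If the blocks have enough points, then with probability $0.99$ the fraction of positive labels in every block is within $\gamma/10$ of its mean. Each wrong block then adds at least $9\epsilon/d$ to the error. So a learner with at most $cd\alpha^2/\epsilon^2$ queries fails with probability greater than $1/5$.

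\emph{The term $\alpha\beta\min(d,d')$.} We may assume $\beta\ge\alpha$, since otherwise the first term is larger. Let $k=\min(d,d')$ and $K=\lfloor\beta/\alpha\rfloor$. Take $k$ blocks, each consisting of $K$ points of mass $\alpha/k$, and let $p_W=1/2$ on them. A region consists of one point from each block, so the difference class has VC dimension at most $k$. In block $i$, set $p_O=1/2+\sigma_i\gamma$ on one uniformly random point, and $p_O=1/2$ on the others. Both the Bayes error and $\err(h^*)$ are at most $K\alpha/2\le\beta$.

The reference oracle tosses fair coins. Under it, the expected number of queries to a uniformly random point of the block is at most $t/K$. By convexity and the chain rule, the divergence is at most $6\gamma^2t/K$, and Lemma~\ref{lem:blocks} applies with $t=cK/\gamma^2$. Each wrong block adds $10\epsilon/k$ to the error. Hence $\Omega(kK/\gamma^2)=\Omega(k\alpha\beta/\epsilon^2)$ queries are necessary.
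\end{proof}

\subsection{Hiding the Bias from a Single-Access Learner}

From now on, $D\ge C\ln(1/\epsilon)$, and the learner has single access to a pool of $N\le\exp(2^{D/4})$ examples. It may inspect the whole pool before making any query.

We describe a general setting for the two remaining constructions. Some examples are \emph{active}. Each active example $s$ has features $r_{s1},\dots,r_{sM}$, where $M\ge2^{D-1}$. All these features are i.i.d.\ and independent of the rest of the pool. Under a reference model $P_0$, the label of $s$ has a distribution $P_0(\cdot\mid s)$ that has full support and does not depend on the features. Under model $P_j$, for $1\le j\le M$, its distribution is $P(\cdot\mid s,r_{sj})$, where
\[\E_{r}P(y\mid s,r)=P_0(y\mid s).\]
Inactive examples are labeled in the same way in all models.

The \emph{record} of a run is the set $T$ of pairs $(s,y)$ formed by the queried active examples and their labels. For a fixed set $T$, define
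\[Z_j(T)=\prod_{(s,y)\in T}\frac{P(y\mid s,r_{sj})}{P_0(y\mid s)}.\]
Call $T$ \emph{light} if $|T|\le D/\epsilon^2$ and $\E_rZ_1(T)^2\le\sqrt M$.

\begin{lemma}\label{lem:hide}
Let $F$ be an event, determined by the pool and the learner's run, on which the record is light. Then $\frac1M\sum_{j=1}^MP_j(F)\ge0.9\,(P_0(F)-0.01)$.
\end{lemma}

\begin{proof}
Condition on everything in the pool except the features of active examples, and fix a light $T$. The variables $Z_j(T)$ are i.i.d., nonnegative, and have mean $1$. For $\theta\ge0$, we have $\E e^{-\theta Z_j}\le\exp(-\theta+\theta^2\sqrt M/2)$. Taking $\theta=0.1/\sqrt M$ gives
\[\P\Big(\frac1M\sum_jZ_j(T)<0.9\Big)\le\exp(-\sqrt M/200).\]
There are at most $(2N+1)^{D/\epsilon^2}$ light sets. The logarithm of this number is $O(2^{D/4}D/\epsilon^2)$, which is at most $\sqrt M/200-\ln100$ because $D\ge C\ln(1/\epsilon)$. So with probability $0.99$ over the features, $\frac1M\sum_jZ_j(T)\ge0.9$ for all light $T$ at once.

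Fix such a pool. The learner's choices have the same conditional probabilities in every model, so the likelihood ratio of $P_j$ to $P_0$ on a run with record $T$ is $Z_j(T)$. Summing over the runs in $F$, and then averaging over these pools, proves the lemma.
\end{proof}

\begin{proof}[Proof of items 2 and 3 of Theorem~\ref{thm:lower}]
The term $d\alpha^2$ follows from item 1. For the other term, there are two cases.

\paragraph{Case $d\ge d'$.} Here $\kappa_1=d\alpha^2+d\alpha\beta$, and we may assume $\beta\ge\alpha$. Take $K=\lfloor\beta/\alpha\rfloor$ disjoint regions of mass $\alpha$. They form the difference class, whose VC dimension is at most $1$. On these regions, $p_W=1/2$, and each example has $M=2^{d-1}$ uniform features $r_j\in\{-1,1\}$. The $2^d$ hypotheses are $\pm r_j$.

For a uniformly random triple $(i,\sigma,j)$, let $p_O=1/2+\sigma\gamma r_j$ on region $i$, and $p_O=1/2$ on the other regions. The hypothesis $\sigma r_j$ has error $K\alpha/2-5\epsilon\le\beta$, and all others have error at least $K\alpha/2$. The instance is therefore admissible, and an output whose sign is not $\sigma$ is a failure.

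Let $P_0$ be the instance $p_O=p_W$. Given $(i,\sigma)$, declare the examples in region $i$ active. Then $\E_rZ_1(T)^2=(1+4\gamma^2)^{|T|}$, so every record of size at most $t=\ln M/(8\gamma^2)$ is light.

Suppose the learner makes at most $Kt/10$ queries in expectation under $P_0$. For a uniform $i$, its record is light with probability at least $0.9$. Under $P_0$ the run is independent of $\sigma$, so with probability at least $0.45$ the record is light and the output has the wrong sign. Apply Lemma~\ref{lem:hide} for each $(i,\sigma)$ and average. The learner fails on the random instance with probability at least $0.9\cdot0.44>1/5$.

A correct learner thus makes more than $Kt/10=\Omega(d\alpha\beta/\epsilon^2)$ queries in expectation when $p_O=p_W$. This proves item 3, and item 2 in this case.

\paragraph{Case $d'>d$.} We first construct a hard problem whose bias is spread over mass $\nu$. We then imitate it by a larger bias confined to mass $\alpha$. Let $p=\beta/(4\nu)\le1/4$ and $\rho=\alpha/\nu$, and note that $\gamma\le p/2$.

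Take $d$ blocks of mass $\nu/d$, and let $\calH$ give a constant label to each block in all possible ways. Set $p_W=p$ on one half of each block and $p_W=1-p$ on the other half. For uniform $\sigma\in\{-1,1\}^d$, the \emph{spread} instance has $p_O=p_W+\sigma_i\rho\gamma$ on block $i$. Each block labeled differently from $\sigma$ adds $2\rho\gamma\nu/d=10\epsilon/d$ to the error.

With $p_W$ as the reference oracle, each query contributes at most $4\rho^2\gamma^2/p=400\epsilon^2/(\nu\beta)$ to the divergence. By Lemma~\ref{lem:blocks}, a learner with $n\le cd\nu\beta/\epsilon^2$ queries fails on the spread instance with probability greater than $1/4$.

Now give each example in the blocks $M=2^{d'}$ independent features $r_j\sim\mathrm{Ber}(\rho)$. Let $R_j$ be the part of the blocks where $r_j=1$. These $M$ regions have mass $\alpha$, and they form a difference class of VC dimension at most $d'$. In the spread instance the features are merely independent randomness, so the bound above still holds.

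The \emph{confined} instance $(\sigma,j)$ has $p_O=p_W+\sigma_i\gamma r_j$ on block $i$. Its bias vanishes outside $R_j$, and its Bayes error is at most $3p\nu/2\le\beta$. Every hypothesis has the same error as in the spread instance $\sigma$; in particular, $\err(h^*)\le\nu/2$. Thus the confined instance is admissible, and the same outputs count as failures in both instances.

Fix $\sigma$. Let $P_0$ be the spread instance and $P_j$ the confined ones, with all examples in the blocks active. Call a label \emph{rare} if $W$ gives it probability $p$. Under $P_0$, a rare label has probability between $p/2$ and $3p/2$, and the other label has probability at least $1/2$. By Markov's inequality, with probability at least $0.99$ the record contains at most $150pn$ rare labels. For any such record $T$,
\[
\ln\E_rZ_1(T)^2\le\sum_{(s,y)\in T}\frac{\rho\gamma^2}{P_0(y\mid s)^2}
\le\rho\gamma^2\Big(4n+\frac{600n}p\Big)=O\Big(\frac{n\epsilon^2}{\alpha\beta}\Big).
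\]
So $T$ is light if $n\le cd'\alpha\beta/\epsilon^2$.

Suppose $n\le c\beta\min(d\nu,d'\alpha)/\epsilon^2$. Averaged over $\sigma$, the learner fails with a light record with $P_0$-probability at least $0.24$. By Lemma~\ref{lem:hide}, it fails on a random confined instance with probability at least $0.9\cdot0.23>1/5$. Hence it is not correct.
\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Fix one finite cover of $\calH$ at accuracy $1/n$. For $i=0,\dots,\lceil\log_2n\rceil$, run Algorithm~\ref{alg:main} with this cover and with $\alpha_i=2^{-i}$. Divide the budget and the failure probability equally among the runs. Always use branch (b) under single access and branch (c) under repeated access; neither uses $\nu$. A run that exhausts its share of the budget returns arbitrary values.

Run $i$ produces estimates $e_i(h)$ of all the errors $\err(h)$. Let $\epsilon_i$ be the expression in the corollary with $\alpha_i$ in place of $\alpha$, and with a sufficiently large common polylogarithmic factor. By the proof of Theorems~\ref{thm:single} and~\ref{thm:repeat}, with probability $1-\delta$, we have $\|e_i-\err\|_\infty\le\epsilon_i$ for every $i$ with $\alpha_i\ge\alpha$. Let $i^*$ be the largest such index.

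Choose the largest $i$ for which $\|e_i-e_j\|_\infty\le2\epsilon_j$ for all $j\le i$. Since $\epsilon_j$ decreases with $j$, the index $i^*$ qualifies. Hence $i\ge i^*$, and $\|e_i-\err\|_\infty\le3\epsilon_{i^*}$. The minimizer of $e_i$ has excess error at most $6\epsilon_{i^*}+1/n$. As $\alpha_{i^*}\le\max(2\alpha,1/n)$, the bound follows.
\end{proof}

\end{document}
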